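# Simple Waves and the Nonlinear Interconnections of Parameter Dependent Chen–Fliess Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter dependent Chen–Fliess series, whose coefficients are differential operators, are not closed under multiplication at a common value of the parameter. The pairs whose product stays in the class are determined here for formal series with scalar outputs and real analytic coefficients on a connected parameter domain. A series has its square in the class if and only if it is a *simple wave*, that is, a classical Chen–Fliess series carried along characteristics that satisfy a rank one condition. This yields all maximal algebras contained in the class. A product of two input dependent series stays in the class in exactly two cases. Either the factors are a rescaled sum and difference of simple waves over an extension of the coefficients, or one factor is a simple wave and the other has an explicit form along its characteristics. Simple waves also lead to necessary and sufficient conditions for a single-input, single-output series interconnection to stay in the class. The examples involve the Burgers equation, d'Alembert's formula, and the van der Pol oscillator.

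**Contents**

1. Introduction
2. Variations of Parameter Dependent Chen–Fliess Series
3. Parallel Product Connections
4. Series Connections
5. Conclusions

**MSC2020:** 41A58, 93C10, 35C10

**Keywords:** Chen–Fliess series, system interconnections, simple waves

## 1. Introduction

Much of the usefulness of Chen–Fliess series in nonlinear control comes from their closure properties. The sum, product, and composition of two such series are again Chen–Fliess series [5, 6, 8]. To describe distributed systems, Gray and Pham [9] let the input depend on a parameter $\theta$ and let the series coefficients be differential operators in $\theta$. The linear case originates in [13], and convergence and continuity are the subject of [14].

Nonlinear operations are more delicate in this setting. The parallel product in [9, Theorem 3.1] gives each factor its own copy of the parameter, and the series connection in [9, Theorem 3.2] requires a linear outer system. Examples 3.1 and 3.4 of [9] show the reason: the shuffle formula fails when both factors are evaluated at the same $\theta$. But the failure of one formula does not rule out some other generating series. For instance, with $\partial=\partial/\partial\theta$, it will be shown that the square of the system generated by $\sum_{k\ge0}(-\partial)^kx_1^{k+1}$ is generated by $\sum_{k\geq0}2(k+1)(-\partial)^kx_1^{k+2}$. This raises the question of exactly which parameter dependent Chen–Fliess series can be multiplied.

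In this paper, the question is answered for formal series with scalar outputs and real analytic coefficients on a connected domain. The numbers of inputs and parameters are arbitrary. An output $y$ can be squared within the class if and only if it satisfies an implicit equation

$$y\big(\theta+H[u](\theta,t),\,t\big)=G[u](\theta,t),$$

where $G,H_1,\dots,H_n$ are Chen–Fliess series without parameter derivatives, $H$ vanishes at $t=0$, and the variations of these series with respect to the input span at most a line. This is the form of a simple wave of a scalar conservation law, although no differential equation is assumed. In particular, if the square is in the class, then so is every power. General products are then classified in terms of simple waves.

The closure problem for single-input, single-output (SISO) series connections is solved next under the same standing assumptions. Suppose the outer system is nonlinear and the inner system depends on parameter derivatives of its input. Then the interconnection stays in the class exactly when two conditions hold. The outer system must have a Hammerstein structure over a signal that can be read off from its generating series, and the inner system must make this signal a simple wave.

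Several of the tools are known. Series solutions of conservation laws by Lagrange inversion are classical; see [3, 16] for modern treatments and [1] for the multivariable formula. The main new point here is the converse, that closure under squaring forces this form. The variational calculus is standard [12], and the membership test in Section 2 resembles the Friedrichs–Lax symmetry condition for entropies [7]. Noncommutative transfer functions of variational systems are used in [10].

The remainder of the paper has four parts. Section 2 develops the membership test. Parallel products are treated in Section 3 and series connections in Section 4. Section 5 gives the conclusions.

## 2. Variations of Parameter Dependent Chen–Fliess Series

The class is first placed inside an algebra that contains all the interconnections of interest. It is then characterized by its second variation.

### 2.1. Three Classes of Series

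Let $X=\{x_0,x_1,\dots,x_m\}$ with $m\geq 1$. Let $\Theta\subseteq\mathbb R^n$ be open and connected, and let $R$ be the ring of real analytic functions on $\Theta$. Write $\partial_j=\partial/\partial\theta_j$, let $e_j$ be the $j$-th unit multiindex, and let $J$ denote integration from $0$ to $t$. The iterated integrals are $E_\emptyset=1$ and $E_{x_i\eta}=J(u_iE_\eta)$, where $u_0=1$. A ***parameter dependent Chen–Fliess series*** [9] is a formal sum

$$F_c[u]=\sum_{\eta\in X^*}(c,\eta)E_\eta[u],\qquad (c,\eta)\in R[\partial_1,\dots,\partial_n].$$

All identities are understood as identities of Taylor series in $t$ for a generic input. Specifically, set $u_i=\sum_{k\ge0}u_{ik}t^k/k!$ for $1\le i\le m$, and regard the $\partial^\alpha u_{ik}$ as independent indeterminates. Let $K$ be the fraction field of $R[\partial^\alpha u_{ik}]$, and give $\mathcal F=K((t))$ the $t$-adic topology. An element of $\mathcal F$ is *input independent* if it involves none of the indeterminates. It is *derivative free* if it involves only those with $\alpha=0$.

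Three subsets $\mathcal P\subset\mathcal C\subset\mathcal S$ of $K[[t]]$ are needed.

- The algebra $\mathcal P$ of ***pointwise*** series consists of those $F_c$ with every $(c,\eta)\in R$.
- The class $\mathcal C$ consists of all the $F_c$. Equivalently, its elements are the sums $\sum_\alpha\partial^\alpha f_\alpha$ with $f_\alpha\in\mathcal P$, where each word occurs in only finitely many $f_\alpha$.
- The algebra $\mathcal S$ consists of the series $\sum r_\eta E_\eta$, $r_\eta\in R$, over the alphabet containing $x_0$ and one letter for each $\partial^\alpha u_i$. Only finitely many words of each length may occur.

The set $\mathcal S$ is closed under $\partial_j$, under $J$, and, by the shuffle identity, under products. It therefore contains $F_cF_d$ and, when $m=1$, $F_c\circ F_d$. An element of $\mathcal S$ is *proper* if it vanishes at $t=0$.

**Lemma 2.1.**

(a) *The coefficients $r_\eta$ of an element of $\mathcal S$ are unique, and $\mathcal P$ is the set of derivative free elements of $\mathcal S$.*

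(b) *If $h,q\in\mathcal F$, $q\ne0$, and $qh^r\in\mathcal S$ for all $r\ge0$, then $h\in\mathcal S$.*

*Proof:* (a) Give $t$ weight $1$ and $\partial^\alpha u_{ik}$ weight $-k$. Then $E_\eta$ is homogeneous of weight $|\eta|$, so a vanishing series vanishes length by length. At a fixed $\theta$, any finite number of the functions $\partial^\alpha u_i(\theta,\cdot)$ can be prescribed as arbitrary polynomials. Uniqueness now follows from the density of polynomials and the linear independence of iterated integrals of independent inputs [6]. For the second claim, set $\partial^\alpha u_{ik}=0$ for all $\alpha\neq0$. This maps $\mathcal S$ onto $\mathcal P$ and fixes the derivative free elements.

(b) By (a) and Radford's theorem that a shuffle algebra is polynomial on its Lyndon words [15], $\mathcal S$ is the completion of a graded polynomial ring $\mathcal S_{\rm fin}$ over $R$. The asserted property is complete integral closedness, and it holds in every unique factorization domain. Polynomials over the analytic germs at a point of $\Theta$ form such a domain. Since analyticity is local, $\mathcal S_{\rm fin}$ has the property too.

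The passage to the completion is standard (see [2, Ch. V, §1]). Assume $a=qh\ne0$, and let $\operatorname{in}$ denote the lowest homogeneous part. The identities $a^r=q^{r-1}(qh^r)$ show that $\operatorname{in}(q)h_1^r\in\mathcal S_{\rm fin}$ for all $r$, where $h_1=\operatorname{in}(a)/\operatorname{in}(q)$. Hence $h_1\in\mathcal S_{\rm fin}$. The element $h-h_1$ satisfies the same hypothesis as $h$, and $q(h-h_1)$ begins in higher degree than $qh$. Iterating gives $h=h_1+h_2+\cdots\in\mathcal S$. ∎

### 2.2. A Membership Test

A *test input* is an element $w\in\mathbb R[\theta,t]^m$, written $w_i=\sum_kw_{ik}t^k/k!$. Let $\delta_w$ be the continuous derivation of $\mathcal F$ that annihilates $R$ and $t$ and sends $\partial^\alpha u_{ik}$ to $\partial^\alpha w_{ik}$. These derivations commute with one another and with $\partial_j$ and $\partial_t$. The first and second variations of $y\in\mathcal F$ are

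$$Dy(w)=\delta_wy,\qquad D^2y(w,w')=\delta_w\delta_{w'}y.$$

A *form* is a map on test inputs of the type

$$Y(w)=\sum_\alpha\partial^\alpha\big(Y_\alpha(w)\big),\qquad Y_\alpha(w)=\sum_{i,k}a_{\alpha ik}w_{ik},$$

where the *coefficients* $a_{\alpha ik}\in\mathcal F$ tend to zero. They are uniquely determined by $Y$. By the Leibniz rule, the forms constitute an $\mathcal F$-vector space containing every $Dy$. Write $(Y\wedge Z)(w,w')=Y(w)Z(w')-Z(w)Y(w')$, so that $Y\wedge Z=0$ means linear dependence over $\mathcal F$.

Let $Y\theta_j$ denote the form $w\mapsto Y(\theta_jw)$. Then

$$Y\theta_j-\theta_jY=\sum_\alpha\alpha_j\,\partial^{\alpha-e_j}\circ Y_\alpha. \tag{1}$$

Thus $Y$ commutes with every $\theta_j$ if and only if $Y=Y_0$. Such a form has *order zero*. Note that $Dy$ has order zero exactly when $y$ is derivative free, and $Dy=0$ exactly when $y$ is input independent.

**Lemma 2.2.** *For $y\in\mathcal S$ the following are equivalent:*

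(a) *$y\in\mathcal C$;*

(b) *$D^2y(\theta_jw,w')=D^2y(w,\theta_jw')$ for all $j$ and all test inputs $w,w'$;*

(c) *the coefficients of $Dy$ are derivative free.*

*Proof:* The second variation of a pointwise series is bilinear over $\mathbb R[\theta]$, and the identity in (b) survives the application of $\partial^\alpha$. So (a) implies (b).

If $Y=Dy$ has coefficients $a_{\alpha ik}$, then

$$D^2y(w,w')=\sum_{\alpha,i,k}\partial^\alpha\big(Da_{\alpha ik}(w')\,w_{ik}\big).$$

By uniqueness of coefficients, (b) says that each $Da_{\alpha ik}$ commutes with every $\theta_j$. This is (c).

Finally, assume (c). The series $Y(w)$ consists of iterated integrals in which one integrand is some $\partial^\beta w_i$. If $\beta_j>0$, the Leibniz rule writes such a term as $\partial_j$ of a term containing $\partial^{\beta-e_j}w_i$, minus other terms containing $\partial^{\beta-e_j}w_i$. Word length is unchanged. By induction, each $Y_\alpha(w)$ is a series of iterated integrals in which $w$ is not differentiated, and each length occurs for only finitely many $\alpha$. Substituting $w=u$ gives $Y_\alpha(u)\in\mathcal S$. This element is derivative free and hence pointwise. If $y_r$ is the part of $y$ of degree $r$ in the input, Euler's identity gives

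$$\sum_{r\ge1}ry_r=\sum_\alpha\partial^\alpha\big(Y_\alpha(u)\big)\in\mathcal C.$$

Dividing the part of degree $r$ by $r$ preserves $\mathcal C$, and $y_0\in R[[t]]\subset\mathcal P$. Therefore $y\in\mathcal C$. ∎

### 2.3. Characteristics

Let $H\in\mathcal S^n$ have proper components, and set $\phi=\theta+H$. Substitution of $\phi$ for $\theta$ is defined by

$$\phi^*g=\sum_\alpha\frac{H^\alpha}{\alpha!}\,\partial^\alpha g.$$

This is an automorphism of $\mathcal F$ and of $\mathcal S$. Its inverse is $\psi^*$, where $\psi=\theta+h$ is the formal inverse of $\phi$ and $h\in\mathcal S^n$ is proper. The Lagrange inversion formula in the Abhyankar–Gurjar form (see [1]) reads

$$T_H\rho:=\sum_\alpha\frac{(-\partial)^\alpha}{\alpha!}(H^\alpha\rho)=\psi^*\!\left(\frac{\rho}{\det(\partial_i\phi_j)}\right),\qquad\rho\in\mathcal F. \tag{2}$$

Degree by degree in $H$, this is a universal identity of differential polynomials. It can be verified for smooth compactly supported $\rho$ and $\epsilon H$ by integrating against a test function, changing variables, and expanding in $\epsilon$.

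Thus $T_H\rho$ is the *density* $\rho$ transported by $\phi$. By (2), $T_H$ is invertible and

$$T_H(g\rho)=(\psi^*g)\,T_H\rho. \tag{3}$$

If $H$ and $\rho$ are pointwise, then $T_H\rho\in\mathcal C$.

**Lemma 2.3.**

(a) *With $H$ and $\psi$ as above, a form $Y$ satisfies $Y\theta_j=\psi_jY$ for all $j$ if and only if $Y=T_H\omega$ with $\omega$ of order zero. In that case $Y_\alpha=(-H)^\alpha\omega/\alpha!$.*

(b) *Let $Y\ne0$ be a form with values in $\mathcal S$ and derivative free coefficients. If $Y\theta_j=\psi_jY$ for some $\psi_1,\dots,\psi_n\in\mathcal F$, then $\psi$ is the inverse of $\theta+H$ for a proper $H\in\mathcal P^n$.*

*Proof:* By (3), the condition in (a) says that $T_H^{-1}Y$ commutes with every $\theta_j$. The formula for $Y_\alpha$ is then read from (2).

For (b), set $h_j=\psi_j-\theta_j$ and choose $w$ with $q=Y(w)\ne0$. The $r$-fold commutator of $Y$ with $\theta_j$ is $h_j^rY$. Hence $qh_j^r\in\mathcal S$ for every $r$, and $qh_j^r\to0$ by (1). Lemma 2.1(b) gives $h_j\in\mathcal S$, and the convergence shows that $h_j$ is proper. So $\psi$ has an inverse $\theta+H$ with $H\in\mathcal S^n$ proper. By (a), $Y_0\ne0$ and $Y_{e_j}=-H_jY_0$. Thus $H_j$ is a quotient of derivative free elements, and $H_j\in\mathcal P$ by Lemma 2.1(a). ∎

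## 3. Parallel Product Connections

In this section, two systems share the same input and the same parameter, and their outputs are multiplied. Let $y,z\in\mathcal C$, $Y=Dy$, and $Z=Dz$. Then

$$D^2(yz)(w,w')=y\,D^2z(w,w')+z\,D^2y(w,w')+Y(w)Z(w')+Z(w)Y(w').$$

The first two terms satisfy Lemma 2.2(b). Consequently,

$$yz\in\mathcal C\iff Y\theta_j\wedge Z+Z\theta_j\wedge Y=0,\quad j=1,\dots,n. \tag{4}$$

The case $y=z$ is treated first, since the general case is built from it.

### 3.1. Squares and Simple Waves

**Definition 3.1.** Let $G,H_1,\dots,H_n\in\mathcal P$ with each $H_j$ proper, and suppose $DG,DH_1,\dots,DH_n$ span a space of dimension at most one over $\mathcal F$. The unique $y\in\mathcal S$ satisfying $(\theta+H)^*y=G$ is the ***simple wave*** with profile $G$ and displacement $H$.

If $H$ is input independent, then $G$ is arbitrary, and $y$ is a pointwise system seen in a moving frame. Otherwise the characteristics respond to the input, and the rank condition makes their displacement and the value they carry functionally dependent.

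**Theorem 3.1.** *For $y\in\mathcal S$ the following are equivalent:*

(a) *$y$ and $y^2$ belong to $\mathcal C$;*

(b) *$y\in\mathcal C$ and $Dy\,\theta_j=\psi_jDy$ for some $\psi_1,\dots,\psi_n\in\mathcal F$;*

(c) *$y$ is a simple wave;*

(d) *every power of $y$ belongs to $\mathcal C$.*

*If these hold and $y$ is input dependent, then its displacement $H$ is unique, and $\psi$ is the inverse of $\theta+H$.*

*Proof:* An input independent $y$ satisfies all four conditions, with $H=0$. So assume $Dy\neq0$. The equivalence of (a) and (b) is (4) with $z=y$.

For any proper $H$, any $y\in\mathcal S$, and $G=\phi^*y$, the chain rule gives

$$\begin{aligned}DG&=\phi^*Dy+\sum_j\phi^*(\partial_jy)\,DH_j,\\ \partial_iG&=\sum_j\phi^*(\partial_jy)\,\partial_i\phi_j.\end{aligned} \tag{5}$$

Assume (b) and write $y=\sum\partial^\alpha f_\alpha$, so that $(Dy)_\alpha=Df_\alpha$. Lemma 2.3 provides a proper $H\in\mathcal P^n$ with

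$$Dy=T_HDf_0,\qquad Df_{e_j}=-H_jDf_0,\qquad Df_0\ne0. \tag{6}$$

Vary the second identity and antisymmetrize. Second variations are symmetric, so $DH_j\wedge Df_0=0$. By (2), $\phi^*Dy$ is also a multiple of $Df_0$. It follows from (5) that $G=\phi^*y$ has $DG\in\mathcal F\,Df_0$. In particular, $DG$ has order zero, so $G\in\mathcal P$. This proves (c).

Now assume (c), and let $V$ be the column with entries $\phi_1,\dots,\phi_n,G$. Define

$$\omega(w)=\det\big(\partial_1V,\dots,\partial_nV,\delta_wV\big).$$

A row operation using (5) gives $\omega=\det(\partial_i\phi_j)\,\phi^*Dy$, that is, $Dy=T_H\omega$. Since $V$ is pointwise, $\partial_iV=\partial_i^0V+DV(\partial_iu)$, where $\partial_i^0$ differentiates only the coefficients in $R$. By the rank condition, the columns $DV(\partial_iu)$ and $\delta_wV$ are all multiples of one vector. Therefore

$$\omega(w)=\det\big(\partial_1^0V,\dots,\partial_n^0V,\delta_wV\big). \tag{7}$$

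This form has order zero and derivative free coefficients. By Lemma 2.3(a), $Dy$ has derivative free coefficients and $Dy\,\theta_j=\psi_jDy$, where $\psi$ is the inverse of $\phi$. Lemma 2.2 now gives (b), and the last identity shows that $y$ determines $H$.

Finally, $y^r$ is the simple wave with profile $G^r$ and displacement $H$. So (c) implies (d), and (d) clearly implies (a). ∎

For a proper $H\in\mathcal P^n$ with all $DH_i\wedge DH_j=0$, let $\mathcal W_H$ be the set of simple waves with displacement $H$. In particular, $\mathcal W_0=\mathcal P$.

**Corollary 3.1.** *The sets $\mathcal W_H$ are exactly the maximal algebras contained in $\mathcal C$.*

*Proof:* The conditions $DG\wedge DH_j=0$ are preserved by sums and products, so $\mathcal W_H$ is an algebra. It contains $R[[t]]$ by (5). It also contains an input dependent element, namely some $\psi_j$ if $H$ is input dependent, and $\psi^*E_{x_1}$ otherwise. By uniqueness of the displacement, no $\mathcal W_H$ contains another.

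Let $y,z$ be input dependent elements of an algebra contained in $\mathcal C$. They satisfy Theorem 3.1(b) with maps $\psi$ and $\psi'$, and (4) becomes $(\psi_j-\psi_j')\,Y\wedge Z=0$. Thus $\psi=\psi'$ when $Y\wedge Z\ne0$. When $Y$ and $Z$ are proportional, the same conclusion is immediate from (b). Hence the algebra lies in a single $\mathcal W_H$. ∎

**Example 3.1.** Let $n=m=1$ and $G=H=U:=E_{x_1}$. For each $t$, the resulting wave is the formal solution at time one of the inviscid Burgers equation with initial datum $U(\cdot,t)$. Formula (7) gives $Dy=T_UDU$ and $D(y^2)=T_U(2U\,DU)$. Since $U^k=k!E_{x_1^k}$ and $y$ vanishes for $u=0$,

$$y=\sum_{k\ge0}(-\partial)^kE_{x_1^{k+1}},\qquad y^2=\sum_{k\ge0}2(k+1)(-\partial)^kE_{x_1^{k+2}}.$$

In contrast, for $y=\partial E_{x_1}$ the form $Dy\,\theta-\theta Dy=J$ is not a multiple of $Dy=\partial J$. So the square considered in [9, Example 3.1] has no generating series at all. □

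### 3.2. General Products

Diagonalizing a pair of outputs may require a square root. Let $\bar R$ be an algebraic closure of the fraction field of $R$. The derivations $\partial_j$ extend uniquely to $\bar R$. Series with *extended coefficients* are obtained by replacing $R$ with $\bar R$ and adjoining $t^{1/2}$ as a scalar.

The extended version of $\mathcal S$ is again a completed graded polynomial ring, now over a field, with the generator $t=E_{x_0}$ replaced by $t^{1/2}$. Lemma 2.2 applies separately to the integer and half-integer powers of $t$. Hence Section 2 and Theorem 3.1 remain valid for extended coefficients, with the same proofs.

**Theorem 3.2.** *Let $y,z\in\mathcal C$ be input dependent. Then $yz\in\mathcal C$ if and only if at least one of the following holds.*

(i) *There are nonzero $a,b\in\bar R[[t^{1/2}]]$ such that $ay+bz$ and $ay-bz$ are simple waves with extended coefficients.*

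(ii) *After possibly exchanging $y$ and $z$, the series $y$ is a simple wave with displacement $H$, and*

$$z=T_H\rho+\sum_{i=1}^n\partial_iz_i+z_0,$$

*where $\rho\in\mathcal P$, $z_0\in R[[t]]$, and $z_1,\dots,z_n\in\mathcal C$ satisfy $Dz_i\wedge Dy=0$.*

*Proof:* If (i) holds, then $4ab\,yz=(ay+bz)^2-(ay-bz)^2$ satisfies Lemma 2.2(b). So does $yz$, and hence $yz\in\mathcal C$.

Next observe that if $y$ is a simple wave, then (4) takes the form

$$(Z\theta_j-\psi_jZ)\wedge Y=0,\qquad j=1,\dots,n. \tag{8}$$

Moreover, for any $\nu\in\mathcal F$,

$$(\partial_i\circ\nu Y)\theta_j-\psi_j(\partial_i\circ\nu Y)=\nu\,(\partial_i\psi_j)\,Y. \tag{9}$$

In case (ii), these identities give $y\,\partial_iz_i\in\mathcal C$. Also $yT_H\rho=T_H(G\rho)\in\mathcal C$ by (3), where $G$ is the profile of $y$, and $yz_0\in\mathcal C$. This proves sufficiency.

Conversely, suppose $yz\in\mathcal C$.

*Case 1: neither factor is a simple wave.* If $Y$ and $Z$ were proportional, (4) would give $Y\theta_j\wedge Y=0$, and $y$ would be a simple wave. So they are independent. Wedging (4) with $Y$ and with $Z$ shows that $Y\theta_j$ and $Z\theta_j$ lie in their span. Substituting back into (4) gives

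$$\begin{pmatrix}Y\theta_j\\ Z\theta_j\end{pmatrix}=N_j\begin{pmatrix}Y\\ Z\end{pmatrix},\qquad N_j=\begin{pmatrix}\xi_j&\beta_j\\ \gamma_j&\xi_j\end{pmatrix},$$

with entries in $\mathcal F$. The $N_j$ commute because the $\theta_j$ do, so $\beta_i\gamma_j=\beta_j\gamma_i$. By Theorem 3.1, neither of the vectors $(\beta_j)$ and $(\gamma_j)$ is zero. Hence $\beta_j=\kappa\gamma_j$ for all $j$ and a single nonzero $\kappa\in\mathcal F$.

The key fact is that $\kappa$ is input independent. Fix $j$ with $\gamma_j\ne0$, drop this index, and let $\mathbf y=(y,z)^T$. Varying $D\mathbf y(\theta^rw)=N^rD\mathbf y(w)$ gives

$$D^2\mathbf y(\theta^rw,w')-N^rD^2\mathbf y(w,w')=\delta_{w'}(N^r)\,D\mathbf y(w).$$

The left side is symmetric in $w$ and $w'$ by Lemma 2.2. Thus $D(N^r)\wedge D\mathbf y=0$. For $r=1$ this reads

$$D\xi\wedge Y+D\beta\wedge Z=0,\qquad D\gamma\wedge Y+D\xi\wedge Z=0.$$

For $r=2$, after subtracting $2\xi$ times these equations, it reads

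$$D(\beta\gamma)\wedge Y+2\beta\,D\xi\wedge Z=0,\qquad D(\beta\gamma)\wedge Z+2\gamma\,D\xi\wedge Y=0.$$

Eliminating $D\xi$ shows that $\gamma D\beta-\beta D\gamma$ has zero wedge product with both $Y$ and $Z$. It therefore vanishes, and $D\kappa=0$.

Now $\kappa=b^2/a^2$ for some nonzero $a,b\in\bar R[[t^{1/2}]]$. For every $j$,

$$(aY\pm bZ)\theta_j=\Big(\xi_j\pm\frac ba\gamma_j\Big)(aY\pm bZ).$$

Theorem 3.1 gives (i).

*Case 2: one factor, say $y$, is a simple wave.* Write $Y=T_HDf_0$ as in (6), write $z=\sum\partial^\alpha g_\alpha$, and take $\rho=g_0$. Both $T_H\rho$ and $yT_H\rho$ lie in $\mathcal C$. After subtracting $T_H\rho$ from $z$, it may be assumed that $g_0=0$.

By (8), $Z\theta_j-\psi_jZ=\gamma_jY$ for some $\gamma_j\in\mathcal F$. The matrix $(\partial_i\psi_j)$ is the identity modulo $t$, so there are $\nu_i\in\mathcal F$ with $\sum_i\nu_i\partial_i\psi_j=\gamma_j$. By (9), the form $W=Z-\sum_i\partial_i\circ\nu_iY$ satisfies $W\theta_j=\psi_jW$. Since $W_0=Dg_0=0$, Lemma 2.3(a) gives $W=0$. Hence

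$$Z=\sum_i\partial_i\circ T_H\omega_i,\qquad \omega_i=(\phi^*\nu_i)Df_0.$$

Comparing the components indexed by $e_i$ shows that $\omega_i=Dg_{e_i}$.

The forms $DH_j$ and $Dg_{e_i}$ are all multiples of $Df_0$. So each form $H^\alpha Dg_{e_i}$ is closed, meaning that its variation is symmetric. By the homotopy formula of the Poincaré lemma, it equals $Dp_{i\alpha}$, where $p_{i\alpha}$ is obtained from $H^\alpha Dg_{e_i}(u)$ by dividing the part of input degree $r$ by $r$. Thus $p_{i\alpha}$ is pointwise and contains only words of length at least $|\alpha|$. Therefore

$$z_i=\sum_\alpha\frac{(-\partial)^\alpha}{\alpha!}p_{i\alpha}\in\mathcal C,\qquad Dz_i=T_H\omega_i=\nu_iY.$$

The variation of $z-\sum_i\partial_iz_i$ is zero, which proves (ii). ∎

**Example 3.2.** Let $n=m=1$ and define

$$y=\cosh(t\partial)E_{x_1},\qquad z=\sinh(t\partial)E_{x_1}.$$

Then $y\pm z=E_{x_1}[u](\theta\pm t,t)$ are the two traveling waves of d'Alembert's formula. So (i) holds, and indeed $yz=\sinh(t\partial)E_{x_1^2}$. Here $Y\theta-\theta Y=tZ$ and $Z\theta-\theta Z=tY$, so neither $y^2$ nor $z^2$ belongs to $\mathcal C$. A simple instance of (ii) is $E_{x_1}\cdot\partial E_{x_1}=\partial E_{x_1^2}$. □

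## 4. Series Connections

Throughout this section $m=1$. The notation $f[v]$ means that $v$ is substituted for the input of $f$. Likewise, $Df[v]$ and $D^2f[v]$ are the variations of $f$ evaluated at the input $v$.

### 4.1. Transfer Operators

Let $\mathscr D=K[\partial_1,\dots,\partial_n][[t]]$. Let $\Psi$ be the ring of formal pseudodifferential operators in time (see, e.g., [4]),

$$L=\sum_{k\ge k_0}J^kl_k,\qquad l_k\in\mathscr D[t^{-1}],$$

where $J^{-1}=\partial_t$ and $lJ=Jl+J^2\dot l+J^3\ddot l+\cdots$. The *leading coefficient* of $L$ is its first nonzero $l_k$. Leading coefficients multiply, so $\Psi$ has no zero divisors. Each $L$ has a unique expansion $\sum J^k\partial^\alpha\circ l_{k\alpha}$ with *scalar coefficients* $l_{k\alpha}\in\mathcal F$. The operators with all $l_k\in\mathcal F$ form a skew field $\Psi_0$. Each $\delta_w$ acts on scalar coefficients and is a derivation of $\Psi$.

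The subring $\mathcal V=\{\sum_{k\ge0}J^kl_k:l_k\in\mathscr D\}$ acts on $K[[t]]$, with $J$ acting as integration. The variation of an iterated integral is a sum of compositions of $J$, the $\partial_j$, and multiplications. Hence $Ds\in J\mathcal V$ for every $s\in\mathcal S$.

More generally, let $\mathcal E$ be the set of operators $t^{-N}\partial_t^NL$ with $L\in\mathcal V$ and $N\geq0$. These map $K[[t]]$ into $\mathcal F$. The set $\mathcal E$ is closed under sums, left multiplication by $\mathcal F$ and $\partial_t$, and right multiplication by $\mathcal V$. These operations agree with the corresponding operations on maps, because they use $\partial_tJ=1$ but never $J\partial_t=1$.

**Lemma 4.1.** *An element of $\mathcal E$ that annihilates all test inputs is zero.*

*Proof:* If $t^{-N}\partial_t^NL$ annihilates all test inputs, then $L(t^rp)=0$ for all $r\ge N$ and $p\in\mathbb R[\theta]$. Write $L=\sum J^kt^ia_{ki}$ with $a_{ki}\in K[\partial_1,\dots,\partial_n]$. The coefficient of $t^{r+s}$ gives

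$$\sum_{i=0}^s\frac{(r+i)!}{r!}\,a_{s-i,i}(p)=0.$$

The factors $(r+i)!/r!$ are polynomials in $r$ of distinct degrees. So every $a_{ki}$ is zero. ∎

Grouping words by their leftmost letter $x_1$ gives every $F\in\mathcal C$ an expansion

$$F[u]=F[0]+\sum_{k\ge0}\sum_\alpha J^{k+1}\partial^\alpha\big(u\,g_{k\alpha}[u]\big),\qquad g_{k\alpha}\in\mathcal P. \tag{10}$$

Since $Dg_{k\alpha}\in J\mathcal V$, the leading coefficient of $DF$ is the first nonzero operator among the $\sum_\alpha\partial^\alpha\circ g_{k\alpha}$.

The series $F$ is linear in the sense of [9] exactly when all the $g_{k\alpha}$ are input independent. Otherwise, let $k$ be the least index for which some $g_{k\alpha}$ is input dependent, and call any such $g_{k\alpha}$ a ***channel*** of $F$. Varying (10) twice gives

$$D^2F(\,\cdot\,,r)\equiv J^{k+1}\sum_\alpha\partial^\alpha\circ Dg_{k\alpha}(r)\pmod{J^{k+2}\mathcal V}. \tag{11}$$

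**Definition 4.1.** Let $g\in\mathcal P$ be input dependent. A series $F\in\mathcal C$ is ***Hammerstein over $g$*** if every scalar coefficient $a$ of $(Dg)^{-1}$ and of $DF\,(Dg)^{-1}$ satisfies $Da\wedge Dg=0$.

These two operators are the transfer operators from $g$ to the input and to the output. The definition is a differential way of saying that both signals arise from $g$ by static nonlinearities followed by linear operators. It is akin to linearity up to output injection [11]. The next lemma shows that the condition can be checked along any input dependent signal.

**Lemma 4.2.** *Let $v\in\mathcal S$ be input dependent, or let $v=u$. If $p$ is a nonzero polynomial in the symbols $u,\dot u,\ddot u,\dots$ with coefficients in $\mathcal P$, then $p[v]\ne0$. Consequently, $v$ can be substituted into each coefficient $a$ in Definition 4.1, and*

$$Da\wedge Dg=0\iff D(a[v])\wedge D(g[v])=0.$$

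*Proof:* Let $B=Dv\ne0$. If $p[v]=0$, then $Dp[v]B=0$, and hence $Dp[v]=0$. If $u^{(k)}$ is the highest symbol occurring in $p$, the coefficient of $J^{-k}$ in $Dp[v]$ is $(\partial p/\partial u^{(k)})[v]$. Induction on the degree therefore reduces the first claim to the case $p=f\in\mathcal P$.

Let $f_0$ and $f_1$ be obtained by applying the left shifts $x_0^{-1}$ and $x_1^{-1}$ to the generating series of $f$. The coefficient of $J$ in $Df[v]$ is $f_1[v]$, and $\partial_t(f[v])=f_0[v]+vf_1[v]$. So $f[v]=0$ implies $f_1[v]=f_0[v]=0$. Iterating and setting $t=0$ shows that every coefficient of $f$ vanishes.

The polynomials $p$ form a ring closed under $\partial_t$. Let $\mathcal G$ be its fraction field. Substitution of $v$ embeds $\mathcal G$ in $\mathcal F$. By (10) and induction on the power of $J$, the scalar coefficients of $Df$ lie in $\mathcal G$ for all $f\in\mathcal P$. Hence $a\in\mathcal G$, and the scalar coefficients of $Da\,(Dg)^{-1}$ lie in $\mathcal G$. The operators $D(a[v])=Da[v]B$ and $D(g[v])=Dg[v]B$ are proportional exactly when the coefficients of $J^k$, $k\ne0$, in $Da\,(Dg)^{-1}$ vanish at $v$. By the embedding, this does not depend on $v$. ∎

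### 4.2. The Closure Theorem

**Theorem 4.1.** *Let $F_c,F_d\in\mathcal C$ be SISO. If $F_c$ is linear or $F_d$ is pointwise, then $F_c\circ F_d\in\mathcal C$. In every other case, let $g$ be any channel of $F_c$. Then $F_c\circ F_d\in\mathcal C$ if and only if $F_c$ is Hammerstein over $g$ and $g\circ F_d$ is a simple wave.*

*Proof:* Set $v=F_d[u]$, $y=F_c[v]$, and $B=Dv$. For $s\in\mathcal S$ define

$$\Delta_js(w)=D^2s(\,\cdot\,,w)\,\theta_j-D^2s(\,\cdot\,,\theta_jw)\in\mathcal V.$$

By Lemma 2.2, $s\in\mathcal C$ if and only if all these operators vanish. For $F\in\mathcal C$ and $r\in K[[t]]$, put $Q_F(r)=D^2F[v](\,\cdot\,,r)$, so that $\delta_w(DF[v])=Q_F(Bw)$. Since $\Delta_jv=0$, the chain rule gives

$$\Delta_j(F[v])(w)=Q_F(Bw)\,B\theta_j-Q_F(B\theta_jw)\,B. \tag{12}$$

If $F_c$ is linear, then $Q_{F_c}=0$, which recovers the closure statement in [9, Theorem 3.2]. If $v$ is pointwise and $F_c=\sum\partial^\alpha f_\alpha$, then each $f_\alpha[v]$ is pointwise, so again $y\in\mathcal C$. In the remaining case, set

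$$z=g[v],\qquad Z=Dg[v]\in\Psi_0,\qquad A=Dz=ZB.$$

Here $B\ne0$ because $v\notin\mathcal P$, and $Z\ne0$ by Lemma 4.2.

Suppose first that the two conditions hold, and let $L=DF_c[v]Z^{-1}$, so that $Dy=LA$. By Lemma 4.2, the variation of every scalar coefficient of $L$ is a multiple of $A$. Thus $\delta_wL=L'\circ A(w)$ for some $L'\in\Psi$ independent of $w$. It follows that

$$\Delta_jy(w)=L'\circ\big(A(w)\,A\theta_j-A(\theta_jw)\,A\big)+L\,\Delta_jz(w).$$

Both terms vanish by Theorem 3.1(b), and so $y\in\mathcal C$.

Conversely, suppose $y\in\mathcal C$. The argument has four steps.

*Step 1: the leading coefficient of $B$ determines characteristics.* Let $b$ be this coefficient. Take $k$ as in (11) for $F_c$, and set

$$Z_\alpha=Dg_{k\alpha}[v],\qquad q(w)=\sum_\alpha\partial^\alpha\circ(Z_\alpha B)(w).$$

The lowest power of $J$ in (12) for $F=F_c$ yields

$$q(w)\,b\,\theta_j=q(\theta_jw)\,b. \tag{13}$$

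Apply both sides to a test input $w'$ with $b(w')\ne0$, and regard the results as operators acting on $w$:

$$\sum_\alpha\partial^\alpha\circ b(\theta_jw')\circ Z_\alpha B=\sum_\alpha\partial^\alpha\circ b(w')\circ Z_\alpha B\,\theta_j.$$

Let $J^s$ be the lowest power occurring in any $Z_\alpha$, let $\zeta_\alpha$ be its coefficient in $Z_\alpha$, and put $\Lambda=\sum\partial^\alpha\circ\zeta_\alpha\ne0$. Taking the lowest power of $J$ once more gives

$$\Lambda\circ b(\theta_jw')\circ b=\Lambda\circ b(w')\circ b\,\theta_j.$$

Cancelling $\Lambda$ shows that $b\,\theta_j=\psi_jb$ with $\psi_j=b(\theta_jw')/b(w')$. By (10) for $F_d$, the form $b$ has values in $\mathcal S$ and derivative free coefficients. By Lemma 2.3(b), $\psi$ is the inverse of $\phi=\theta+H$ for a proper $H\in\mathcal P^n$.

*Step 2: the channel follows these characteristics.* Cancelling $b$ in (13) now gives $q(w)\psi_j=q(\theta_jw)$. Comparing the coefficients of the $\partial^\alpha$ that corresponds to $g$ yields

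$$A\theta_j=\psi_jA. \tag{14}$$

If $H=0$, then $Z(B\theta_j-\theta_jB)=0$. In that case $B$ has order zero and $v\in\mathcal P$, which was excluded. Since $\psi-\theta$ is proper and nonzero, $\partial_t\psi_j\ne0$ for some $j$. This implies that

$$\text{an element of }\Psi_0\text{ commuting with every }\psi_j\text{ lies in }\mathcal F. \tag{15}$$

Indeed, if $J^ip_i$ is its first nonzero term with $i\ne0$, then its commutator with $\psi_j$ begins with $\pm iJ^{i+1}p_i\,\partial_t\psi_j$.

*Step 3: the channel is a simple wave.* For $f\in\mathcal P$ put $P_f(r)=Q_f(r)Z^{-1}\in\Psi_0$. By (12) and (14),

$$\Delta_j(f[v])(w)=\Pi_{f,j}(w)\,A,\qquad \Pi_{f,j}(w):=P_f(Bw)\psi_j-P_f(B\theta_jw)\in\Psi_0. \tag{16}$$

On the other hand, varying (14) and antisymmetrizing gives

$$\Delta_jz(w)=D\psi_j(w)\,A-A(w)\,D\psi_j. \tag{17}$$

Choose $w$ with $A(w)\ne0$. Comparing (17) with (16) for $f=g$ shows that $D\psi_j=W_jA$ for some $W_j\in\Psi_0$.

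Apply the first identity in (5) to $\phi^*\psi_j=\theta_j$. Since $H$ is pointwise, it shows that $\phi^*D\psi_j$ has order zero. Hence $D\psi_j\,\theta_i=\psi_iD\psi_j$ for all $i$. Together with (14), this gives $(W_j\psi_i-\psi_iW_j)A=0$, so $W_j\in\mathcal F$ by (15). The right side of (17) is therefore zero for every $w$. Thus $z\in\mathcal C$, and $z$ is a simple wave by (14) and Theorem 3.1.

*Step 4: the outer system is Hammerstein.* Step 3 shows that $\Pi_{g,j}=0$. Writing $F_c=\sum\partial^\alpha f_\alpha$, one also has

$$0=\Delta_jy(w)=\Big(\sum_\alpha\partial^\alpha\,\Pi_{f_\alpha,j}(w)\Big)A.$$

Cancelling $A$ and using the uniqueness of scalar coefficients gives $\Pi_{f_\alpha,j}=0$ for every $\alpha$.

Let $f$ be $g$ or any $f_\alpha$, and expand $P_f(r)=\sum_iJ^i\circ P_i(r)$. Each map $r\mapsto P_i(r)$ belongs to $\mathcal E\cap\Psi_0$. To see this, write (10) for $f$ as $f=f[0]+\sum_lJ^{l+1}(uh_l)$. Then

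$$Q_f(r)=\sum_lJ^{l+1}\circ\big(Dh_l[v](r)+r\,Dh_l[v]+v\,Q_{h_l}(r)\big).$$

Moving powers of $J$ to the left only differentiates coefficients in $t$. So induction on the power of $J$ proves the claim for the coefficients of $Q_f(r)$, and right multiplication by $Z^{-1}$ preserves it.

By Lemma 4.1, the equation $\Pi_{f,j}=0$ says that $\psi_jP_iB=P_iB\theta_j$ in $\Psi$. Since $B=Z^{-1}A$, it follows from (14) that $P_iZ^{-1}$ commutes with every $\psi_j$. By (15), $P_i=\mu_iZ$ with $\mu_i\in\mathcal F$. Setting $M_f=\sum_iJ^i\mu_i$ gives

$$\delta_w(Df[v])=Q_f(Bw)=M_f\circ A(w)\circ Z.$$

Consequently,

$$\begin{aligned}\delta_w(Z^{-1})&=-Z^{-1}M_g\circ A(w),\\ \delta_w\big(Df_\alpha[v]Z^{-1}\big)&=\big(M_{f_\alpha}-Df_\alpha[v]Z^{-1}M_g\big)\circ A(w).\end{aligned}$$

So the variation of every scalar coefficient of $Z^{-1}$ and of $DF_c[v]Z^{-1}$ is a multiple of $A=Dz$. By Lemma 4.2, $F_c$ is Hammerstein over $g$. ∎

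In the following examples $n=1$.

**Example 4.1.** Take $c=x_1^2$, the quadratic outer system of [9, Example 3.4] with unit coefficient. Its channel is $g=E_{x_1}$, and $(Dg)^{-1}=\partial_t$ and $DF_c\,(Dg)^{-1}=g$. Thus $F_c$ is Hammerstein over $g$, and $F_c\circ F_d\in\mathcal C$ if and only if $JF_d$ is a simple wave. An inner system with this property that is not pointwise is

$$F_d=e^{-t\partial}\big(E_{x_1}-\partial E_{x_0x_1}\big),$$

for which $JF_d=E_{x_0x_1}[u](\theta-t,t)$. □

**Example 4.2.** Now take $c=x_1x_0x_1$. The channel is $g=E_{x_0x_1}$, and

$$DF_c\,(Dg)^{-1}=J(g\,\partial_t^2+u)=\partial_t\circ g-2E_{x_1}+J\circ2u.$$

The forms $DE_{x_1}=J$ and $Dg=J^2$ are not proportional, so $F_c$ is not Hammerstein over $g$. Therefore $F_c\circ F_d\in\mathcal C$ only when $F_d$ is pointwise. □

**Example 4.3.** Let $F_c:v\mapsto y$ be an array of uncoupled van der Pol oscillators,

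$$\ddot y+(y^2-1)\dot y+y=v,\qquad y(\theta,0)=\dot y(\theta,0)=0.$$

Then $(DF_c)^{-1}=\partial_t^2+\partial_t\circ(y^2-1)+1$, so $DF_c=J^2+J^3(1-y^2)+\cdots$. The channel is $g=1-y^2$, and $F_c$ is Hammerstein over it. By Theorems 4.1 and 3.1, the output of $F_c\circ F_d$ belongs to $\mathcal C$ if and only if it is itself a simple wave.

This can happen with characteristics that depend on the input. Let $y$ be the simple wave with $G=H=E_{x_0^2x_1}$. As in Example 3.1, $y$ and $y^3$ are series in the $\partial^kG^r$ with constant coefficients. The first two time derivatives of each $G^r$ are pointwise. Hence

$$F_d:=\partial_t^2y+\partial_t(y^3/3-y)+y$$

belongs to $\mathcal C$, and $F_c\circ F_d=y$. □

## 5. Conclusions

For formal parameter dependent Chen–Fliess series with scalar outputs and real analytic coefficients on a connected domain, the parallel products that remain in the class were classified. The series that can be squared are the simple waves, and the simple waves with a common displacement form the maximal algebras in the class. Necessary and sufficient conditions were also given for a SISO series connection to remain in the class. Convergence, coefficients that are only smooth, and series connections through several intermediate signals were not addressed.

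## References

[1] H. Bass, E. H. Connell, and D. Wright, The Jacobian conjecture: Reduction of degree and formal expansion of the inverse, *Bull. Amer. Math. Soc.*, 7 (1982), 287–330.

[2] N. Bourbaki, *Commutative Algebra, Chapters 1–7*, Springer, 1989.

[3] D. Clamond, Explicit solution for the hyperbolic homogeneous scalar one-dimensional conservation law, arXiv:2502.02111, 2025.

[4] L. A. Dickey, *Soliton Equations and Hamiltonian Systems*, 2nd ed., World Scientific, 2003.

[5] A. Ferfera, Combinatoire du monoïde libre et composition de certains systèmes non linéaires, *Astérisque*, 75–76 (1980), 87–93.

[6] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France*, 109 (1981), 3–40.

[7] K. O. Friedrichs and P. D. Lax, Systems of conservation equations with a convex extension, *Proc. Nat. Acad. Sci. USA*, 68 (1971), 1686–1688.

[8] W. S. Gray and Y. Li, Generating series for interconnected analytic nonlinear systems, *SIAM J. Control Optim.*, 44 (2005), 646–672.

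[9] W. S. Gray and N. Pham, Parameter dependent Chen–Fliess series and their nonrecursive interconnections, arXiv:2406.19077, 2024.

[10] M. Halás, An algebraic framework generalizing the concept of transfer functions to nonlinear systems, *Automatica*, 44 (2008), 1181–1190.

[11] A. J. Krener and A. Isidori, Linearization by output injection and nonlinear observers, *Systems Control Lett.*, 3 (1983), 47–52.

[12] P. J. Olver, *Applications of Lie Groups to Differential Equations*, 2nd ed., Springer, 1993.

[13] N. Pham, *Chen–Fliess Series for Linear Distributed Systems*, M.S. thesis, Old Dominion University, 2022.

[14] N. Pham and W. S. Gray, Parameter dependent Chen–Fliess series: Convergence and continuity, *Proc. 59th Conference on Information Sciences and Systems*, Baltimore, Maryland, 2025.

[15] D. E. Radford, A natural ring basis for the shuffle algebra and an application to group schemes, *J. Algebra*, 58 (1979), 432–454.

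[16] W. Zhao, Inversion problem, Legendre transform and inviscid Burgers' equations, arXiv:math/0403020, 2004.
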